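# Estimating the normal part of a mostly normal sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution is mostly normal at level $\alpha<1/2$ if its quantile function agrees with a normal one outside an unknown set of measure $\alpha$. We determine how accurately the mean and standard deviation of this normal core can be estimated. For fixed $\alpha$ and error probability $\beta\to0$ with $\log(1/\beta)=o(n)$, the minimax error is asymptotic to $\sqrt{2V\log(1/\beta)/n}$. Here $V$ is the largest inverse Fisher information of a normal sample with a total proportion $2\alpha$ censored in the tails. The worst censoring is symmetric for scale and, if $\alpha\le1/4$, one-sided for location. For $1/4\le\alpha<1/2$ and $\beta\le1/10$, the minimax error is infinite when $n(1-2\alpha)^2$ is below a small multiple of $\log(1/\beta)$, and we find its order above a large multiple. The trimmed Wasserstein fit, at any deterministic trimming level in $[\alpha,1/2]$, misses the constant $V$, and its efficiency tends to zero as $\alpha\to1/2$.

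*Key words:* Impartial trimming, Wasserstein distance, Minimax lower bound, Censored samples, Gaussian rearrangement.

## 1 Introduction.

The cost of robustness depends on what the contamination may do. In the neighbourhoods of Huber (1964) the parameters are not identifiable, and bias dominates in large samples; see Peng and Neykov (2026) for recent rates near the breakdown point. If the outliers are shifted normal variables, consistency is possible, but only at logarithmic rates when their proportion is fixed (Kotekal and Gao, 2024).

Impartial trimming of distributions (Alvarez-Esteban et al., 2008) leads to a different model. Alvarez-Esteban et al. (2010) measure nonnormality by fitting a line to the normal quantile plot, after discarding the proportion $\alpha$ of the plot that fits worst. They prove a central limit theorem for the resulting Wasserstein distance, and they report the fitted mean and standard deviation as a description of the core of the distribution. The distance vanishes when the population plot is linear outside a set of measure $\alpha$. For $\alpha<1/2$ this identifies the line. Their results do not say how accurately it can be recovered, or whether their fit is the best way to recover it.

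If the reliable part of the plot is known, the problem is classical. Gupta (1952) treats censored normal samples, Tukey (1965) asks where the information in an ordered sample lies, and Parzen (1979) expresses it as a Hilbert space norm. The quantile least squares estimators of Adjieteh and Brazauskas (2024) also use a range of quantiles chosen in advance. In the present model the reliable part is an arbitrary unknown set. We know of no earlier efficiency bound for it.

We show that, for fixed $\alpha$ and at high confidence, an unknown corrupted set of measure $\alpha$ costs exactly as much as the worst censoring of a proportion $2\alpha$ in the tails. We also find the order of the minimax error as $\alpha$ approaches $1/2$. At fixed confidence it exceeds the censoring bound by an unbounded factor. These bounds measure how far the Wasserstein fit can be improved. At high confidence, and with a deterministic level in $[\alpha,1/2]$, the fit is inefficient for every $\alpha$, and its efficiency for scale is at most of order $(1-2\alpha)^2$.

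Several of our tools are borrowed. Least favourable pairs go back to Huber (1968) and Donoho and Liu (1991). Our estimators select among the models that approximate the data, in the spirit of Davies (1995). Gaussian rearrangement is due to Ehrhard (1984) and was applied to elliptic problems by Betta et al. (2002). Logarithms caused by an unknown location are familiar from multiscale testing (Dümbgen and Spokoiny, 2001). Our results concern exactly normal cores, and we make no claim about the computational cost of the optimal estimators.

Section 2 describes the model and states the results. Section 3 illustrates them numerically, and the Appendix contains the proofs.

## 2 Efficiency bounds for the normal core.

### 2.1 The model and the minimax radius.

Let $\gamma$ be the standard normal law, with density $\phi$ and distribution function $\Phi$. If $P$ has quantile function $F^{-1}$, put $T_P=F^{-1}\circ\Phi$. For a function $f$ and $0<\lambda<1$, write

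$$R_\lambda(f)=\min_{\gamma(A)=1-\lambda}\int_A f^2\,d\gamma .$$

The squared trimmed distance to normality of Alvarez-Esteban et al. (2010) is $(1-\alpha)^{-1}\inf_{\mu,\sigma}R_\alpha(T_P-\mu-\sigma x)$. For $0<\alpha<1/2$, let $\mathcal M_\alpha$ be the set of laws for which the value zero is attained with $\sigma>0$, that is,

$$\gamma\{x:T_P(x)=\mu+\sigma x\}\ge1-\alpha . \tag{1}$$

Nothing else is assumed about $P$. Two sets as in (1) overlap in measure at least

$$\kappa:=1-2\alpha,$$

so the *core* $(\mu,\sigma)$ is unique.

We observe $X_1,\dots,X_n$ i.i.d. from $P$ and use the losses $d_\mu=|\hat\mu-\mu|/\sigma$ and $d_\sigma=|\log(\hat\sigma/\sigma)|$. For $\theta\in\{\mu,\sigma\}$, the *radius* of an estimator is

$$\inf\Big\{\rho:\ \sup_{P\in\mathcal M_\alpha}P^n(d_\theta>\rho)\le\beta\Big\}.$$

Its infimum over all estimators is the minimax radius $\rho_{n,\theta}(\alpha,\beta)$. We write $c,C$ for positive universal constants, and $\asymp$ for equality up to such constants.

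### 2.2 The least informative set of quantiles.

Let $H$ be the space of locally absolutely continuous functions with $\|h\|^2=\int(h^2+h'^2)\,d\gamma<\infty$. For an affine function $\ell(x)=a+bx$, put $c_\mu(\ell)=a$ and $c_\sigma(\ell)=b$. For a Borel set $A$ with $\gamma(A)>0$, define

$$I_A(\ell)=\inf\{\|h\|^2:h=\ell\text{ on }A\},\qquad V_\theta(A)=\sup_{\ell\ne0}\frac{c_\theta(\ell)^2}{I_A(\ell)},$$

and let $V_\theta(\kappa)=\sup_{\gamma(A)\ge\kappa}V_\theta(A)$.

For an interval $J=[y,z]$, Lemma A.1 gives

$$I_J(\ell)=\int_J(x\ell-b)^2d\gamma+\frac{\ell(y)^2\phi(y)^2}{\Phi(y)}+\frac{\ell(z)^2\phi(z)^2}{1-\Phi(z)}, \tag{2}$$

where terms at infinite endpoints are omitted. This is the Fisher information, in the direction $(a,b)$, of a standard normal observation censored below $y$ and above $z$. Thus $V_\mu(J)$ and $V_\sigma(J)$ are the diagonal entries of the inverse information matrix.

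**Theorem 2.1** *Let $0<\kappa<1$.*

*(a) For every affine $\ell$ and every $A$ with $\gamma(A)\ge\kappa$, there is an interval $J$ with $\gamma(J)=\kappa$ and $I_J(\ell)\le I_A(\ell)$. The supremum $V_\theta(\kappa)$ is attained at an interval, and it is continuous and strictly decreasing in $\kappa$.*

*(b) $V_\sigma(\kappa)$ is attained at the symmetric interval.*

*(c) $V_\mu(\kappa)$ is attained at a half-line if $\kappa\ge1/2$, but not if $\kappa\le\Phi(-\sqrt2)$.*

*(d) $V_\sigma(\kappa)\asymp1/\kappa$ and $V_\mu(\kappa)\asymp\log(e/\kappa)/\kappa$.*

### 2.3 Minimax theory.

We can now state the exact bound.

**Theorem 2.2** *Fix $0<\alpha<1/2$. Let $\beta_n\to0$ with $\log(1/\beta_n)=o(n)$, and put $\delta_n=\sqrt{2\log(1/\beta_n)/n}$. Then, for $\theta\in\{\mu,\sigma\}$,*

$$\lim_{n\to\infty}\frac{\rho_{n,\theta}(\alpha,\beta_n)}{\delta_n}=\sqrt{V_\theta(1-2\alpha)}.$$

The next result is nonasymptotic and allows $\alpha$ to approach $1/2$.

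**Theorem 2.3** *There are universal $c,C>0$ such that the following hold for all $n$, all $1/4\le\alpha<1/2$, all $0<\beta\le1/10$ and $\theta\in\{\mu,\sigma\}$.*

*(a) If $n\kappa^2\le c\log(1/\beta)$, then $\rho_{n,\theta}(\alpha,\beta)=\infty$.*

*(b) If $n\kappa^2\ge C\log(1/\beta)$, then*

$$\rho_{n,\theta}(\alpha,\beta)\asymp\sqrt{\frac{V_\theta(\kappa)}{n}\,\log\frac1{\kappa\beta}} .$$

For fixed $\beta$ and $\kappa\to0$, the radius in (b) exceeds $\sqrt{V_\theta(\kappa)/n}$ by a factor of order $\sqrt{\log(1/\kappa)}$. The threshold $\kappa\asymp n^{-1/2}$ also appears for location in the model of Kotekal and Gao (2024). There the error at the threshold is of constant order. Here it jumps from infinity to a power of $n$.

Both upper bounds come from one construction. Take a closed set $\mathcal K\subset\mathbb R^n$ of typical ordered normal samples and a number $m$. Call a pair $(\mu,\sigma)$ with $\sigma>0$ *feasible* if, for some $z\in\mathcal K$,

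$$X_{(i)}=\mu+\sigma z_i\quad\text{for at least }m\text{ indices }i. \tag{3}$$

Estimate $\mu$ and $\log\sigma$ by the midpoints of their ranges over the feasible set. Use an arbitrary value if a range is empty or unbounded. These estimators are measurable, because they are defined through projections of $\sigma$-compact sets.

### 2.4 The trimmed Wasserstein fit.

Let $P_n$ be the empirical distribution. The fit $(\mu_n,\sigma_n)$ of Alvarez-Esteban et al. (2010) at level $\lambda$ minimizes $R_\lambda(T_{P_n}-\mu-\sigma x)$ over $\mu\in\mathbb R$ and $\sigma\ge0$. It is least trimmed squares (Rousseeuw, 1984) applied to the quantile plot. Let $\rho^W_{n,\theta}(\lambda)$ be its radius at $(\alpha,\beta_n)$, for any measurable choice of minimizer.

**Theorem 2.4** *Under the assumptions of Theorem 2.2, put*

$$W_\theta(\alpha)=\liminf_{n\to\infty}\ \inf_{\alpha\le\lambda\le1/2}\ \rho^W_{n,\theta}(\lambda)/\delta_n .$$

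*(a) $W_\theta(\alpha)>\sqrt{V_\theta(\kappa)}$ for every $0<\alpha<1/2$.*

*(b) $W_\theta(\alpha)\ge c\kappa^{-3/2}$.*

*(c) For fixed $\lambda\in(\alpha,1/2]$, $\liminf_n\rho^W_{n,\theta}(\lambda)/\delta_n\ge\sqrt{V_\theta(1-\alpha-\lambda)}$.*

The efficiency $V_\theta(\kappa)/W_\theta(\alpha)^2$ is therefore always below one. It is at most $C\kappa^2$ for scale and at most $C\kappa^2\log(e/\kappa)$ for location.

## 3 Examples

### 3.1 Example 1, moderate contamination.

Table 1 is computed from (2) and Theorem 2.1. For an uncontaminated normal sample the corresponding values are $1$ and $1/2$.

| $\alpha$ | 0.05 | 0.10 | 0.20 | 0.25 |
|---|---|---|---|---|
| $V_\mu(1-2\alpha)$ | 1.020 | 1.062 | 1.273 | 1.517 |
| $V_\sigma(1-2\alpha)$ | 0.590 | 0.703 | 1.052 | 1.344 |

Table 1: Exact minimax constants.

Protection against any corruption of a tenth of the quantile plot thus costs about 6% more observations for the mean and 41% more for the standard deviation. If $\alpha=0.1$ and the Wasserstein fit is used with $\lambda=0.3$, Theorem 2.4(c) bounds its efficiency for scale by $0.67$.

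### 3.2 Example 2, a narrow majority.

Fix $\beta\le1/10$ and take $\kappa=Kn^{-1/2}$. If $K$ is small, no estimator has finite radius. If $K$ is a large constant, the minimax radii have orders $n^{-1/4}\log n$ for location and $n^{-1/4}\sqrt{\log n}$ for scale.

## A Appendix

Let $\mathcal L\subset H$ be the class of Lipschitz functions that are $C^1$ outside a finite set. Given $h\in H$, define $g$ on $(0,1)$ by $g\circ\Phi=\phi h$. Integration by parts gives

$$\int_0^1g'(t)^2dt=\int(xh-h')^2d\gamma=\|h\|^2 \tag{A.1}$$

for smooth compactly supported $h$. By density, $h\mapsto g$ is an isometry from $H$ onto the space $H_0^1$ of absolutely continuous functions on $[0,1]$ that vanish at both ends and have square integrable derivative.

We will use

$$m_1(z)=\frac{\phi(z)}{1-\Phi(z)}-z,\qquad m_2(z)=\frac1{m_1(z)}-z .$$

These are the means of the densities on $(0,\infty)$ proportional to $e^{-zt-t^2/2}$ and $te^{-zt-t^2/2}$. Hence both are positive and strictly decreasing. Moreover, $zm_1(z)=1-m_1(z)m_2(z)$ is less than $1$ and tends to $1$ as $z\to\infty$, and $\phi(0)m_2(0)=1/2$.

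**Lemma A.1** *Let $J=[y,z]$ and $\ell=a+bx\ne0$. Then (2) holds, and*

$$I_J(\ell)=\int_J(\ell^2+b^2)d\gamma+\ell(z)^2\phi(z)m_1(z)+\ell(y)^2\phi(y)m_1(-y). \tag{A.2}$$

*The minimizer $h$ is unique, belongs to $\mathcal L$, and differs from $\ell$ almost everywhere outside $J$.*

*Suppose that $y$ is finite. Put $q=-\ell(y)m_1(-y)$ and $p=\ell(z)m_1(z)$, with $p=b$ if $z=\infty$. The bilinear form associated with $I_J$ satisfies*

$$I_J(\ell,1)=\int_J\ell\,d\gamma+p\phi(z)-q\phi(y), \tag{A.3}$$

$$I_J(\ell,x)=2b\gamma(J)-p\phi(z)m_2(z)-q\phi(y)m_2(-y). \tag{A.4}$$

*When $J$ slides to the right with constant mass, the derivative of $I_J(\ell)$ with respect to $\Phi(y)$ is*

$$\Delta=(b+p)^2-(b+q)^2 .$$

**Proof.** By (A.1), the minimizing $g$ is affine on each side of $[\Phi(y),\Phi(z)]$. This gives (2) and uniqueness. To the right of $J$, $h$ is a multiple of $(1-\Phi)/\phi$, and to the left it is a multiple of $\Phi/\phi$. On those half-lines these functions are analytic and Lipschitz, and they vanish at infinity. The assertions about $h$ follow.

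The identity $(x\ell^2\phi)'=\{\ell^2+b^2-(x\ell-b)^2\}\phi$ turns (2) into (A.2). Polarization gives (A.3). It also gives (A.4), using $(\ell\phi)'=(b-x\ell)\phi$ and

$$\ell(z)=p\,(z+m_2(z)),\qquad \ell(y)=q\,(y-m_2(-y)). \tag{A.5}$$

Finally, the derivatives of (2) with respect to $\Phi(z)$ and $\Phi(y)$ are $(b+p)^2$ and $-(b+q)^2$. The former extends continuously to $z=\infty$. ■

**Proof of Theorem 2.1.** (a) Let $h=\ell$ on $A$ and put $k=\ell-h$. Since $\int k'd\gamma=\int xk\,d\gamma$,

$$\|h\|^2=\|\ell\|^2-2\int(a+2bx)k\,d\gamma+\|k\|^2 .$$

Let $k^*$ be the monotone function with the same law as $k$ under $\gamma$, nondecreasing if $b\ge0$ and nonincreasing otherwise. Ehrhard's inequality states that $k^*\in H$ and $\int(k^{*\prime})^2d\gamma\le\int k'^2d\gamma$ (Ehrhard, 1984; Carlen and Kerce, 2001). The Hardy–Littlewood inequality gives $\int(a+2bx)k^*d\gamma\ge\int(a+2bx)k\,d\gamma$. Hence $\|\ell-k^*\|\le\|h\|$.

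The zero set of $k^*$ is an interval of mass at least $\kappa$. So $I_J(\ell)\le\|h\|^2$ for a subinterval $J$ of mass $\kappa$. The form $I_J$ is positive definite and continuous in $(\Phi(y),\Phi(z))$, and this proves the first claim, attainment and continuity. If $J'\subset J$ has smaller mass, the minimizer for $J$ is admissible for $J'$. By Lemma A.1 it is not the minimizer for $J'$. This gives strict monotonicity.

(b) Let $(J,\ell)$ minimize $I_J(\ell)$ subject to $\gamma(J)=\kappa$ and $b=1$. By reflection, assume $y+z\ge0$. Optimality in $a$ gives $I_J(\ell,1)=0$. Therefore $\ell$ changes sign in $J$, and $p,q>0$. Optimality in $J$ gives $\Delta=0$ if $z<\infty$ and $\Delta\le0$ if $z=\infty$. Thus $p=q$ in the first case and $q\ge1$ in the second.

Let $\bar x=(\phi(y)-\phi(z))/\kappa$ be the mean of $\gamma$ conditioned on $J$. In both cases (A.3) gives $a=-(1-q)\bar x$, and then (A.5) gives

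$$(1-q)(\bar x-y)=q\,m_2(-y).$$

So $q<1$, and $z$ is finite. In the same way, $(1-q)(z-\bar x)=q\,m_2(z)$. If $y+z>0$, then $z-\bar x>\bar x-y$ while $m_2(z)<m_2(-y)$, a contradiction. Hence $y=-z$.

(c) Let $y+z>0$, and let $b$ minimize $I_J(1+bx)$. By (A.4),

$$I_J(1,x)=(\phi m_1m_2)(-y)-(\phi m_1m_2)(z)>0,$$

so $b<0$. The condition $I_J(\ell,x)=0$ reads

$$2b\kappa=p\phi(z)m_2(z)+q\phi(y)m_2(-y). \tag{A.6}$$

Suppose that $\kappa\ge1/2$ and $z<\infty$, so that $y<0<z$. Then $\ell(y)>\max\{0,\ell(z)\}$ and $m_1(z)<m_1(-y)$. Hence $q<0$ and $p+q<0$. Also $p>bzm_1(z)>b$. If $p\le q$, then $|p|,|q|<|b|$, and (A.6) gives $2\kappa<2\phi(0)m_2(0)=1$, which is false. Therefore $p>q$, and

$$\Delta=(p-q)(p+q+2b)<0 .$$

By the envelope theorem, $\min_bI_J(1+bx)$ decreases as $J$ slides from the symmetric position to the half-line.

Now suppose that $z=\infty$ and $y\ge\sqrt2$. Since $\kappa<\phi(y)/y$ and $m_2(-y)>y$, (A.6) gives $0<q/b<2/y^2\le1$. As $p=b$, we get $\Delta>0$. Sliding to the left then lowers the information.

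(d) By (A.2), $\kappa b^2\le I_J(\ell)$. Also,

$$\kappa a^2\le2\int_J\ell^2d\gamma+2b^2\int_Jx^2d\gamma\le C\log(e/\kappa)\,I_J(\ell).$$

These are the upper bounds. Taking $h=\ell$ shows that $V_\mu\ge1$ and $V_\sigma\ge1/2$. For $\kappa\le1/2$, take $J=[y,\infty)$ and $\ell=x-y$. Then $I_J(\ell)=\kappa(2-ym_1(y))\le2\kappa$, so $V_\sigma\ge1/(2\kappa)$ and $V_\mu\ge y^2/(2\kappa)$. Since $y^2\asymp\log(1/\kappa)$ for small $\kappa$, the lower bounds follow. ■

We say that $(J,\ell,h)$ is *extremal for $\kappa$* if $\gamma(J)=\kappa$, $h$ is the minimizer defining $I_J(\ell)$, $\|h\|=1$ and $c_\theta(\ell)=\sqrt{V_\theta(\kappa)}$.

For $w\in\mathcal L$ and small $\delta>0$, let $P_w$ be the law of $Z+\delta w(Z)$, where $Z\sim\gamma$. Then $T_{P_w}(x)=x+\delta w(x)$.

**Lemma A.2** *Fix $v,w\in\mathcal L$, and let $\delta\to0$ with $n\delta^2\to\infty$. Uniformly over events $E$ with $P_w^n(E)\ge1/2$,*

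$$P_v^n(E)\ge\exp\{-\tfrac12n\delta^2(\|w-v\|^2+o(1))\}.$$

**Proof.** The density $p_w$ of $P_w$ at $y=x+\delta w(x)$ is $\phi(x)/(1+\delta w'(x))$. Thus $\delta^{-1}\log(p_w/\phi)$ is $O(1+y^2)$, uniformly for small $\delta$, and converges almost everywhere to $yw(y)-w'(y)$. Put $L=\log(p_w/p_v)$. Dominated convergence and (A.1) give

$$E_wL=E_w(e^{-L}-1+L)=\tfrac12\delta^2(\|w-v\|^2+o(1)),\qquad E_wL^2=O(\delta^2).$$

By Chebyshev's inequality, $\sum_iL(X_i)\le nE_wL+2\sqrt{nE_wL^2}$ with $P_w^n$-probability at least $3/4$. Intersecting with $E$ gives $P_v^n(E)\ge\frac14\exp(-nE_wL-2\sqrt{nE_wL^2})$. ■

For the upper bounds we write $X_i=T_P(Z_i)$, with $Z_i$ i.i.d. standard normal. Then $X_{(i)}=T_P(Z_{(i)})$. By (1) and Hoeffding's inequality, for $s>0$,

$$\Pr\big(\#\{i:X_{(i)}=\mu+\sigma Z_{(i)}\}<(1-\alpha-s)n\big)\le e^{-2ns^2}. \tag{A.7}$$

**Proof of Theorem 2.2.** *Lower bound.* Fix $0<\varepsilon<\alpha$. Let $(J,\ell,h)$ be extremal for $\kappa+\varepsilon$, and put $k=\ell-h$. The complement of $J$ has mass $2\alpha-\varepsilon$. So we can choose a smooth $\chi$, with compactly supported derivative, such that $\{\chi=1\}\setminus J$ and $\{\chi=-1\}\setminus J$ both have mass at least $\alpha-\varepsilon$. Set

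$$w_0=\chi k,\qquad w_\pm=w_0\pm h,\qquad \delta=(1-\varepsilon)\delta_n .$$

These functions belong to $\mathcal L$. We have $w_\pm=\pm\ell$ on $J\cup\{\chi=\pm1\}$, a set of mass at least $1-\alpha$. Hence $P_{w_\pm}\in\mathcal M_\alpha$, with cores $(\pm\delta a,1\pm\delta b)$.

Given $\hat\mu$, one of the events $\{\hat\mu\le0\}$ and $\{\hat\mu\ge0\}$ has probability at least $1/2$ under $P_{w_0}^n$. By Lemma A.2, that event has probability at least $\beta_n^{(1-\varepsilon)^2+o(1)}>\beta_n$ under both $P_{w_+}^n$ and $P_{w_-}^n$. Under one of these laws it forces $d_\mu\ge(1-o(1))\delta a$. For $\hat\sigma$, use $\{\hat\sigma\le1\}$ and $\{\hat\sigma\ge1\}$ instead. Therefore

$$\liminf_n\rho_{n,\theta}/\delta_n\ge(1-\varepsilon)\sqrt{V_\theta(\kappa+\varepsilon)}.$$

Now let $\varepsilon\to0$.

*Upper bound.* Let $G_n$ be the empirical distribution function of the variables $\Phi(Z_i)$. Let $\mathbb B$ be the unit ball of $H_0^1$, which is compact in the uniform norm. We use the moderate deviation principle for empirical processes (Wu, 1994). It says that, if $\delta_n\to0$ and $n\delta_n^2\to\infty$, then $(G_n-\mathrm{id})/\delta_n$ satisfies a large deviation principle in the uniform norm with speed $n\delta_n^2$. The rate function is $\frac12\int g'^2$ on $H_0^1$ and is infinite elsewhere.

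At uniform distance at least $\varepsilon$ from $\mathbb B$, the rate is at least $(1+\varepsilon)^2/2$. So, for each $\varepsilon>0$ and all large $n$, the process lies within $\varepsilon$ of $\mathbb B$ with probability at least $1-\beta_n/2$. Now $G_n(\Phi(Z_{(i)}))=i/n$, and $\mathbb B$ is symmetric and equicontinuous. Hence there is a sequence $\varepsilon_n\to0$ such that, for large $n$, the set

$$\mathcal K=\Big\{z:\ \max_i|\Phi(z_i)-i/n-\delta_ng(i/n)|\le\varepsilon_n\delta_n\text{ for some }g\in\mathbb B\Big\}$$

contains $(Z_{(i)})$ with probability at least $1-\beta_n/2$. Take $m=(1-\alpha-\delta_n)n$ in (3). By (A.7), the true core is feasible with probability at least $1-\beta_n$.

It remains to bound the diameter of the feasible set. For each $n$, take arbitrary data and two feasible pairs $(\mu,\sigma)$ and $(\tilde\mu,\tilde\sigma)$. Let $(z,g_n)$ and $(\tilde z,\tilde g_n)$ be the corresponding vectors and elements of $\mathbb B$. Put $a_n=(\tilde\mu-\mu)/\sigma$ and $b_n=\tilde\sigma/\sigma-1$. On a set $E_n$ of at least $(\kappa-2\delta_n)n$ indices,

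$$z_i-\tilde z_i=a_n+b_n\tilde z_i .$$

Every subsequence has a further subsequence along which $g_n-\tilde g_n\to g\in2\mathbb B$ uniformly. Let $h\in H$ correspond to $g$, so that $\|h\|\le2$, and put $x_i=\Phi^{-1}(i/n)$. Fix $M$. Uniformly over $i\in E_n$ with $|x_i|\le M$, Taylor's formula gives $\tilde z_i=x_i+o(1)$ and

$$(a_n+b_n\tilde z_i)/\delta_n=h(x_i)+o(1).$$

For large $M$, two of these points $x_i$ are at a distance bounded away from zero. Thus $(a_n,b_n)/\delta_n$ is bounded, and we may assume that it converges to some $(a,b)$. Put $\ell=a+bx$.

For each $\varepsilon>0$, the closed set $\{|x|\le M,\ |h-\ell|\le\varepsilon\}$ eventually contains all these $x_i$. By the portmanteau theorem its mass is at least $\kappa-2\Phi(-M)$. Letting $\varepsilon\to0$ and then $M\to\infty$ gives $\gamma\{h=\ell\}\ge\kappa$. Therefore $|c_\theta(\ell)|\le2\sqrt{V_\theta(\kappa)}$.

We have shown that, uniformly in the data, any two feasible pairs differ by at most $(2\sqrt{V_\theta(\kappa)}+o(1))\delta_n$ in the loss $d_\theta$. When the true core is feasible, the midpoint estimator errs by at most half this amount. ■

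**Proof of Theorem 2.3.** Consider two laws with cores $(0,1)$ and $(\mu_1,\sigma_1)$. An estimator whose radius is less than

$$|\mu_1|/(1+\sigma_1)\ \text{ for }\mu,\qquad \tfrac12|\log\sigma_1|\ \text{ for }\sigma, \tag{A.8}$$

yields a test between them whose errors sum to at most $2\beta$. This remains true if the second law is replaced by a family with that same core.

For any test between $P^n$ and $Q^n$, the errors sum to at least $\frac12e^{-n\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6). Since $\beta\le1/10$, this exceeds $2\beta$ whenever

$$n\,\mathrm{KL}(P,Q)\le\tfrac13\log(1/\beta). \tag{A.9}$$

Put $x_0=\Phi^{-1}(1-\alpha)\in(0,1)$ and $\Lambda=\log(1/(\kappa\beta))$.

(a) Let $Q_1$ be the law of $Z$ given $Z\le x_0$. For $M\ge2$, let $Q_2$ be the law of $M^2+MZ$ given $Z\ge-x_0$. Its support lies to the right of that of $Q_1$. The mixtures $(1-\alpha)Q_1+\alpha Q_2$ and $\alpha Q_1+(1-\alpha)Q_2$ belong to $\mathcal M_\alpha$, with cores $(0,1)$ and $(M^2,M)$. Their divergence is $\kappa\log\frac{1+\kappa}{1-\kappa}\le3\kappa^2$. So (A.9) holds if $n\kappa^2\le\frac19\log(1/\beta)$. Let $M\to\infty$ in (A.8).

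(b) Under the hypothesis, $\Lambda/(n\kappa)\le\kappa\log(e/\kappa)/C\le1/C$, which is as small as we wish.

*Upper bound.* Put $N=n+1$, $L=\lceil\kappa n/10\rceil$ and $\varepsilon=C_1\sqrt{\Lambda/(n\kappa)}$. We choose $C_1$ large, and then $C$ large enough that $\varepsilon\le1$. With $z_0=-\infty$ and $z_N=\infty$, let $\mathcal K$ consist of the vectors such that

$$e^{-\varepsilon}\le\frac{\Phi(z_j)-\Phi(z_i)}{(j-i)/N}\le e^{\varepsilon}\qquad(0\le i<j\le N,\ j-i\ge L).$$

The vector $(\Phi(Z_{(i)}))$ has the law of $(S_i/S_N)$, where $S_i$ is a sum of $i$ independent standard exponential variables. For $\eta=\varepsilon/20$, the maximal form of Chernoff's bound gives

$$\Pr\Big(\max_{k\le L}|S_k-k|>\eta L\Big)\le2e^{-L\eta^2/4}.$$

Apply this to the $O(1/\kappa)$ consecutive blocks of length $L$. If $C_1$ is large, all blocks satisfy the bound with probability at least $1-\beta/2$. In that case $|S_j-S_i-(j-i)|\le4\eta(j-i)$ whenever $j-i\ge L$, and so $(Z_{(i)})\in\mathcal K$. Take $m=(1-\alpha-\kappa/4)n$ in (3). By (A.7), the true core is feasible with probability at least $1-\beta$.

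Two feasible pairs, with vectors $z$ and $\tilde z$, share at least $\kappa n/2\ge4L$ indices. Choose shared indices $i<j$ such that $i$, $j-i$ and $N-j$ are all at least $L$. Let $p_1,p_2,p_3$ be the masses of the three intervals cut by $z_i$ and $z_j$. Define $\tilde p_1,\tilde p_2,\tilde p_3$ in the same way from $\tilde z$. Each ratio $\tilde p_r/p_r$ lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$.

The function $\psi=\phi\circ\Phi^{-1}$ is concave and nonnegative. Consequently, if $\tilde t\ge\nu t$ and $1-\tilde t\ge\nu(1-t)$, then $\psi(\tilde t)\ge\nu\psi(t)$. Apply this, in both directions and with $\nu=e^{-2\varepsilon}$, to the representation

$$z_j-z_i=p_2\int_0^1\frac{du}{\psi(p_1+up_2)} .$$

Since $\sigma(z_j-z_i)=\tilde\sigma(\tilde z_j-\tilde z_i)$, we obtain $|\log(\tilde\sigma/\sigma)|\le4\varepsilon$.

Next, $|p_1-\tilde p_1|\le C\varepsilon\min(p_1,1-p_1)$ and $\psi(t)\ge\frac12\min(t,1-t)$. These give $|z_i-\tilde z_i|\le C\varepsilon$. Both $p_1$ and $1-p_1$ are at least $c\kappa$, so $|z_i|\le C\sqrt{\log(e/\kappa)}$. Hence

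$$|\tilde\mu-\mu|=|\sigma z_i-\tilde\sigma\tilde z_i|\le C\sigma\varepsilon\sqrt{\log(e/\kappa)} .$$

The upper bound now follows from Theorem 2.1(d).

*Lower bound.* Let $\kappa_0$ be a small universal constant. If $\kappa\ge\kappa_0$, apply (A.8) and (A.9) to $N(0,1)$ and $N(s,(1+s)^2)$, with $s=c\sqrt{\log(1/\beta)/n}$.

Suppose that $\kappa<\kappa_0$. Put

$$t=\sqrt\kappa,\qquad\xi=\Phi^{-1}(t),\qquad M=\lceil\kappa^{-1/8}\rceil,\qquad s^2=\frac{c_1\Lambda}{n\kappa},$$

where $c_1$ is small enough that, in particular, $s\le1/4$. Let $G$ be the distribution function of $N(s|\xi|,(1+s)^2)$. Its quantile plot $x+s(x-\xi)$ crosses the diagonal at $\xi$.

Let $P_0$ agree with $\gamma$ on $(-\infty,x_0]$, and with $G$ on the upper tail of $G$ of mass $\alpha$. This tail lies to the right of $x_0$. Hence $P_0\in\mathcal M_\alpha$, with core $(0,1)$.

Put $D(u)=G(\Phi^{-1}(u))-u$, so that $D(t)=0$. For $u=\Phi(x)\in[t,2t]$ we have $0\le x-\xi\le t/\phi(\xi)\le1/|\xi|$. Moreover,

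$$1+D'(u)=\frac{\phi(\xi+(x-\xi)/(1+s))}{(1+s)\phi(x)}\in\Big[\frac{e^{-s}}{1+s},1\Big].$$

Thus $|D'|\le2s$ on $[t,2t]$. The windows $U_k=[t+2(k-1)\kappa,\ t+2k\kappa]$, $1\le k\le M$, lie in this interval, and $|D|\le4sM\kappa$ on them.

Let $D_k$ be the continuous function that equals $D$ on $U_k$, vanishes at $0$ and on $[1-\alpha,1]$, and is affine on the two remaining intervals. Both of these have length at least $t$. So the slope of $D_k$ outside $U_k$ is at most $4sM\kappa/t\le2s$ in absolute value.

Let $P_k$ have density $1+D_k'\circ\Phi$ with respect to $P_0$. Its distribution function equals $G$ on $\Phi^{-1}(U_k)$, which has $P_k$-mass at least $2\kappa(1-2s)\ge\kappa$. It also equals $G$ on the upper tail of mass $\alpha$. Since $\kappa+\alpha=1-\alpha$, every $P_k$ belongs to $\mathcal M_\alpha$, with core $(s|\xi|,1+s)$.

Split each $D_k'$ into its parts inside and outside $U_k$. The inside parts have disjoint supports. The outside parts have squared $L_2$ norm at most $32s^2M^2\kappa^2/t$. It follows that

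$$\int D_k'^2\le Cs^2\kappa,\qquad\Big|\int D_k'D_l'\Big|\le C\frac{s^2M^2\kappa^2}{t}\le Cs^2\kappa^{5/4}\quad(k\ne l).$$

If $\beta\le\kappa$, then $\Lambda\le2\log(1/\beta)$ and $n\,\mathrm{KL}(P_1,P_0)\le n\int D_1'^2\le Cc_1\Lambda$. So (A.9) holds for small $c_1$.

If $\beta>\kappa$, then $\Lambda\le2\log(1/\kappa)$. For the mixture $\bar P=M^{-1}\sum_kP_k^n$,

$$1+\chi^2(\bar P,P_0^n)=\frac1{M^2}\sum_{k,l}\Big(1+\int D_k'D_l'\Big)^n\le\kappa^{1/8}e^{Cc_1\Lambda}+e^{Cc_1\Lambda\kappa^{1/4}}\le2,$$

provided that $c_1$ and $\kappa_0$ are small. The total variation distance is then at most $1/2$, and the errors of any test sum to at least $1/2>2\beta$.

In both cases (A.8) gives $\rho_{n,\sigma}\ge cs$ and $\rho_{n,\mu}\ge cs|\xi|$. Since $\xi^2\asymp\log(1/\kappa)$, the proof is complete. ■

The last theorem requires a stability property of the trimmed fit.

**Lemma A.3** *Let $f_n\to f$ in $\gamma$-measure and $\lambda_n\to\lambda\in(0,1)$. Then any sequence of affine minimizers of $R_{\lambda_n}(f_n-\ell)$ is bounded, and its limit points minimize $R_\lambda(f-\ell)$.*

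**Proof.** $R_\lambda(f)$ is the integral over $(0,1-\lambda)$ of the quantile function of $f^2$. It is therefore jointly continuous in $\lambda$ and in $f$, for convergence in measure. If the coefficients of $\ell_n$ tend to infinity in norm, then $|f_n-\ell_n|\to\infty$ in measure, and so $R_{\lambda_n}(f_n-\ell_n)\to\infty$. The claims follow. ■

**Proposition A.4** *Let $w,h\in\mathcal L$, with $h\ne0$, agree on a set of mass at least $1-\alpha$. Suppose that every affine minimizer of $R_\lambda(w-\ell)$ satisfies $c_\theta(\ell)>K>0$. Then, along any subsequence on which $\lambda_n\to\lambda$,*

$$\liminf_n\rho^W_{n,\theta}(\lambda_n)/\delta_n\ge K/\|h\| .$$

**Proof.** Take $\delta=(1-\varepsilon)\delta_n/\|h\|$. On compact sets, the quantile plot of a standard normal sample is $x+O_P(n^{-1/2})$, and $n^{-1/2}=o(\delta)$. So, under $P_w^n$, the function $w_n=(T_{P_n}-x)/\delta$ converges to $w$ uniformly on compact sets, in probability.

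The line $(\mu_n+(\sigma_n-1)x)/\delta$ minimizes $R_{\lambda_n}(w_n-\ell)$ subject to $b\ge-1/\delta$. By Lemma A.3, with probability tending to one this constraint is inactive and the coefficient $c_\theta$ of the line exceeds $K$.

By Lemma A.2, the same event has probability greater than $\beta_n$ under $P_{w-h}^n$, for large $n$. But $P_{w-h}\in\mathcal M_\alpha$ has core $(0,1)$, so on that event $d_\theta\ge(1-o(1))K\delta$. Let $\varepsilon\to0$. ■

**Proof of Theorem 2.4.** By compactness of $[\alpha,1/2]$, it suffices to exhibit a suitable pair $(w,h)$ for each $\lambda$ in this interval.

*Parts (a) and (c), for $\lambda>\alpha$.* Take $\kappa'\in(1-\alpha-\lambda,\kappa)$, and let $(J,\ell,h)$ be extremal for $\kappa'$. Note that $1-\lambda-\kappa'<\alpha$. So there is a smooth $\chi$, with compact support of mass at most $\alpha$, that equals $1$ on a subset of $J^c$ of mass greater than $1-\lambda-\kappa'$.

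Put $w=h+\chi(\ell-h)$. Then $w=h$ on a set of mass at least $1-\alpha$, and $w=\ell$ on a set of mass greater than $1-\lambda\ge1/2$. Thus $\ell$ is the only line for which $R_\lambda(w-\ell)=0$. Proposition A.4 gives the lower bound $\sqrt{V_\theta(\kappa')}>\sqrt{V_\theta(\kappa)}$. Letting $\kappa'\downarrow1-\alpha-\lambda$ proves (c).

*Part (a), for $\lambda=\alpha$.* Let $(J,\ell,h)$ be extremal for $\kappa$, and put $k=\ell-h$. Split $J^c$ into finite unions of intervals $B$ and $B'$, each of mass $\alpha$. Put $A_0=J\cup B$, and let $\Pi$ be the projection onto affine functions in $L_2(A_0,\gamma)$. Let $r$ be the affine function that represents $c_\theta$ in this space, and put $f=r1_B$. Then $c_\theta(\Pi f)=\int_Br^2d\gamma>0$.

For $t>0$ define $w_t=h+(k+tr)1_B$, so that $w_t-\ell=tf-k1_{B'}$. Let $\ell+u_t$ be any minimizing line for $w_t$, and let $A_t$ be a corresponding retained set. Comparison with the line $\ell$ and the set $A_0$ gives

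$$\int_{A_t}(tf-k1_{B'}-u_t)^2d\gamma=O(t^2).$$

Since $\gamma(A_t\cap A_0)\ge\kappa$, the coefficients of $u_t$ are $O(t)$. It follows that $\int_{A_t\cap B'}k^2d\gamma=O(t^2)$. By Lemma A.1, $k\ne0$ almost everywhere on $B'$. Hence $\gamma(A_t\cap B')\to0$, and so $\gamma(A_t\triangle A_0)\to0$. The Cauchy–Schwarz inequality now gives

$$\int_{A_t\cap B'}|k|(1+|x|)\,d\gamma=o(t).$$

The line $u_t$ is the least squares fit to $tf-k1_{B'}$ on $A_t$. Its normal equations therefore yield $u_t=t\,\Pi f+o(t)$, uniformly over minimizers.

Consequently, for some small $t$ and some $K>\sqrt{V_\theta(\kappa)}$, every minimizer for $w_t$ has $c_\theta>K$. Approximate $w_t-h$ in measure by smooth functions with compact support inside $B$. By Lemma A.3, the same property holds for some $w\in\mathcal L$ that equals $h$ outside $B$. Proposition A.4 completes the proof of (a).

*Part (b).* If $\kappa$ exceeds a small universal constant, the claim follows from (a). For small $\kappa$, take

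$$\ell(x)=1+x,\qquad h(x)=\eta\cos x,\qquad\eta=C_2\kappa^{3/2},$$

so that $\|h\|=\eta$. Let $\Phi(x_0)=1-\alpha$ and $\Phi(x_1)=1-\alpha+\kappa$. Let $w$ be the continuous function that equals $h$ on $(-\infty,x_0]$, equals $\ell$ on $[x_1,\infty)$, and is affine in between.

The union of $[x_1,\infty)$ and an interval of mass $2\kappa$ centred at $-1$ has mass $1-\alpha$. Thus, for every $\lambda\ge\alpha$,

$$R_\lambda(w-\ell)\le C(\kappa^3+\eta^2\kappa).$$

Now let $\tilde\ell$ have intercept or slope at most $1/2$. Any set of mass at least $1/2$ meets one of the two half-lines in mass at least $1/5$. Therefore, for $\lambda\le1/2$,

$$R_\lambda(w-\tilde\ell)\ge\min\Big\{R_{4/5}(\ell-\tilde\ell),\ \eta^2\min_{u\text{ affine}}R_{4/5}(\cos-u)\Big\}\ge c\min(1,\eta^2).$$

The inner minimum is positive because it is attained and $\cos-u$ vanishes only on a null set.

For large $C_2$ and small $\kappa$, this lower bound exceeds $R_\lambda(w-\ell)$. Every minimizer then has both coefficients greater than $1/2$. Proposition A.4 gives $W_\theta(\alpha)\ge1/(2\eta)$. ■
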